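# A Square-Root Approximation Threshold under ETH for Minimum-Size Abductive Path Explanations of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

An abductive explanation is a set of features whose values suffice for a prediction. Bounia (UAI 2025) approximates minimum-size explanations of tree-based models with a greedy algorithm whose ratio depends on the instance, and conjectures that a ratio $O(\log n)$ is possible, where $n$ is the number of features. We determine the right exponent of $n$. The greedy ratio can be linear in $n$, whereas elementary covering techniques give ratio $m+\sqrt n$ in polynomial time for majoritary reasons of forests with $m$ trees, with or without the path restriction. Our main result is that the square root is optimal under the Exponential Time Hypothesis (ETH). Even for one decision tree, no algorithm polynomial in the size of the tree achieves ratio $\sqrt n/2^{C\sqrt{\log n\log\log n}}$, for some constant $C$. Under the same hypothesis, the optimal exponent on trees of size $2^{\Theta(n^\tau)}$ is $\min\{\tau,1-\tau\}$, for every $0<\tau<1$. The hard trees necessarily have size superpolynomial in $n$. The lower bound also settles, under ETH, the approximation exponent of set cover as a function of the number of sets.

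## 1 INTRODUCTION

A decision tree justifies a prediction by the path that the instance follows, but this path can contain many irrelevant features [17]. Sufficient reasons remove this redundancy [1], and majoritary reasons play a similar role for random forests [2]. Short explanations are preferable, yet finding a shortest one is NP-hard even for a single tree [3]. It is therefore natural to ask how well the minimum size can be approximated.

Bounia [6] studies this question for unrestricted explanations and for explanations contained in the decision paths. The algorithm of [6] repeatedly fixes the feature that removes the most counterexamples. Its guarantee, Theorem 1 of that paper, is the logarithm of a quotient of two counterexample counts, which may be exponential in the number $n$ of features. On the basis of experiments with decision trees, [6] conjectures that it can be replaced by a fixed bound $O(\log n)$, possibly with another algorithm.

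Sufficient reasons of a tree $T$ are hitting sets [1, 17], so the best earlier bounds come from set cover. The classical greedy algorithm has ratio $1+\ln|T|$ [7], which proves the conjecture for trees of size polynomial in $n$. For larger trees one can enumerate unions of blocks of features, as in [8], and the better of the two methods has ratio $O(\sqrt n)$.

On the negative side, the logarithmic lower bounds for set cover [11, 12, 20] are measured in the number of constraints and do not exclude $O(\log n)$. Nelson [22] studied ratios depending only on the number $n$ of available sets, which correspond to our features. He proved hardness within $2^{(\log n)^{1-o(1)}}$ under a subexponential-time assumption on SAT. The same route gives an unspecified polynomial factor if one also assumes the projection games conjecture [21]. To our knowledge, the gap between these bounds and $\sqrt n$ has remained open. The recent near-logarithmic lower bounds of [14, 19] concern parameterized algorithms, and the result of [18] concerns probabilistic explanations.

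**Contributions and Main Motivation.** We seek the best bound in terms of $n$ that can replace Theorem 1 of [6].

First, we show that the algorithm of [6] has ratio $\Omega(n)$ on trees of quadratic size, and that its bound fails for forests (Proposition 2).

Second, we give a deterministic polynomial-time algorithm with ratio $m+\sqrt n$ for forests of $m$ trees (Theorem 1). For path explanations, $n$ can be replaced by the number of features on the paths. For one tree this is essentially the combination described above, which we regard as known. The extension to forests costs only an additive term.

Third, and principally, we prove that the exponent $1/2$ is optimal under ETH (Theorem 2). Under this hypothesis we also obtain the optimal exponent for every tree size $2^{\Theta(n^\tau)}$ with $0<\tau<1$, and the optimal exponent of the running time for every ratio $n^a$ with $0<a<1/2$. In particular, the conjecture of [6] is false for trees of unrestricted size unless ETH fails.

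All proofs are in Appendix A.

## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. For an instance $x\in\{0,1\}^n$ and $S\subseteq[n]$, the restriction of $x$ to $S$ is $x_S$. The all-ones instance is $\mathbf 1$. A *hitting set* of a family of sets is a set that meets each member.

### 2.1 DECISION TREES AND RANDOM FORESTS

A decision tree tests a Boolean feature at each internal node and has leaves labeled 0 or 1. No feature is tested twice on a path. Its size $|T|$ is its number of nodes.

A forest $F=(T_1,\dots,T_m)$ outputs 1 when more than half of its trees do. Its size is $|F|=\sum_i|T_i|$. Let $F^x$ be the collection of trees with $T_i(x)=F(x)$. Let $V_x^{\rm path}$ be the set of features tested on the paths that $x$ follows in these trees. We assume $|F^x|>m/2$, which always holds for odd $m$. *Polynomial time* means polynomial in $n$ and $|F|$.

### 2.2 ABDUCTIVE EXPLANATIONS

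**Definition 1.** A set $S$ *forces* $T_i$ if $T_i(y)=F(x)$ whenever $y_S=x_S$. It is *feasible* if it forces more than $m/2$ trees. A *majoritary reason* is an inclusion-minimal feasible set. For $m=1$ it is called a *sufficient reason*.

**Error function.** Let $\mu_i(S)$ count the instances $y$ with $y_S=x_S$ and $T_i(y)\ne F(x)$. Following [6], put $\mu(S)=0$ if $S$ is feasible, and $\mu(S)=\sum_{T_i\in F^x}\mu_i(S)$ otherwise.

### 2.3 HYPOTHESIS AND KNOWN RESULTS

ETH implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in deterministic time $2^{o(s)}$ [16]. We use two further results without proof.

**Fact 1** ([7]). Given $J\ge1$ nonempty sets, repeatedly choosing an element that meets the most remaining sets yields a hitting set of size at most $1+\ln J$ times the minimum.

**Fact 2** (Quasi-linear PCP [5, 9]; see [10, Theorem 6]). There are constants $\eta>0$ and $\Delta$ and a polynomial-time algorithm with the following properties. It maps a 3-CNF formula $\Psi$ with $s$ clauses to a 3-CNF formula $\Phi$ with $N\le s(\log s)^{O(1)}$ clauses, each variable occurring in at most $\Delta$ of them. If $\Psi$ is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\eta N$ clauses of $\Phi$.

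## 3 PROBLEM FORMULATION

**Problem 1.** Given $F$, $x$ and $V\in\{[n],V_x^{\rm path}\}$, find a feasible set $S\subseteq V$ of minimum size.

The set $V$ itself is feasible. We denote the minimum by $\mathrm{opt}$. In the terminology of [6], the two choices of $V$ give minMAJ and PminMAJ reasons. For a single tree they give minPI and PminPI reasons.

### 3.1 EXPLANATIONS AS HITTING SETS

Consider a leaf of $T_i\in F^x$ whose label differs from $F(x)$. Its *conflict set* consists of the features of $V$ on which the path to that leaf disagrees with $x$.

**Proposition 1.** *A set $S\subseteq V$ forces $T_i\in F^x$ if and only if it meets every conflict set of $T_i$.*

### 3.2 LIMITS OF THE ERROR-COUNTING ALGORITHM

The algorithm of [6] starts from the empty set and adds the feature that decreases $\mu$ the most, until $\mu$ vanishes. Let $S$ be the result and $S^-$ the set before the last step. Theorem 1 of [6] states that

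$$\frac{|S|}{\mathrm{opt}}\le 1+\ln\frac{\max_{v\in V}\mu(\{v\})}{\mu(S^-)}.\tag{1}$$

The text following that theorem asserts (1) for forests as well.

**Proposition 2.** *The following statements hold for both choices of $V$. In each, the greedy output is already inclusion-minimal.*

1. *For every even $n\ge6$, there are a tree of size $O(n^2)$ and an instance with $|S|/\mathrm{opt}\ge(n-2)/4$.*
2. *For every $n\ge8$, there are a forest of five trees and an instance with $|S|/\mathrm{opt}=(n-2)/2$, while the right side of (1) has the smaller value $1+\ln((2n-3)/4)$.*

A sublinear ratio therefore requires a different algorithm. The failure in part 2 occurs because setting $\mu$ to zero once a majority is forced destroys supermodularity.

## 4 APPROXIMATION ALGORITHM

**Main idea.** Put $t=\lceil\log|F|\rceil+1$. The greedy rule of Fact 1 loses a factor of at most $t$, while a search through $2^t\le4|F|$ candidates takes polynomial time. As the model grows, the first method becomes weaker and the second becomes stronger.

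**Algorithm 1: Greedy Covering with Bounded Enumeration**

*Input:* a forest $F$, an instance $x$ and a set $V$.
*Output:* a majoritary reason contained in $V$.

1. Take as candidates all subsets of $V$ with at most $t/\log(|V|+1)$ elements. If the empty set is feasible, return it.
2. Split $V$ into at most $t$ blocks of at most $\lceil|V|/t\rceil$ features. Add all unions of blocks as candidates.
3. Split $F^x$ into at most $\lceil m/t\rceil$ groups of at most $t$ trees. For each subset $I$ of a group, compute by Fact 1 a hitting set $S_I$ for the conflict sets of the trees in $I$.
4. For each $B=0,\dots,|V|$, choose in every group a largest $I$ with $|S_I|\le B$. Add the union of the chosen sets $S_I$ as a candidate.
5. Select a smallest feasible candidate. Delete features while feasibility is preserved, and return the result.

**Theorem 1.** *Algorithm 1 runs in deterministic polynomial time. It returns a majoritary reason $S\subseteq V$ with $|S|\le\rho\cdot\mathrm{opt}$, where*

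$$\rho=\min\Big\{\,m+\lceil\log|F|\rceil,\ \ \lceil|V|/t\rceil,\ \ m+\mathrm{opt}\cdot\log(|V|+1)\Big\}\ \le\ m+\sqrt{|V|}.$$

**Discussion on the approximation bound.** The ratio is $O(\sqrt n)$ for all forests with $O(\sqrt n)$ trees, whatever their size. For PminPI reasons it is at most one plus the square root of the path length. One can add the output of [6] to the candidates, so that the explanation returned is never longer than that output.

## 5 OPTIMALITY OF THE APPROXIMATION BOUND

**Main idea.** We turn a formula with $s$ clauses into a tree with approximation gap $g$, about $gs$ features and size about $2^g$. Taking $g$ slightly below $s$ gives the square root. This requires a proof system of almost linear length whose local tests remain sound when each position offers polynomially many answers.

Soundness against lists of answers is a familiar notion [4, 20]. We obtain it by the method used to list-decode tensor codes from their values on a small random grid, due to Gopalan, Guruswami and Raghavendra [13] and adapted to list recovery in [15]. Combining that method with Fact 2 and a compact encoding of the answers keeps all losses subpolynomial.

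Fix a 3-CNF formula $\Psi$ with $s$ clauses, where $s$ is sufficiently large. Let $\Phi$ and $N$ be given by Fact 2. Put

$$\lambda=2^{\sqrt{\log s\log\log s}},\qquad d=\Big\lceil\sqrt{\log s/\log\log s}\,\Big\rceil,\qquad b=\lceil(3N)^{1/d}\rceil,\qquad w=\lceil7\log s\rceil .$$

Choose a prime $p$ with $2b\le p\le4b$, and put

$$\beta=\frac{\eta N}{4\Delta\,d\,b\,w^d},\qquad r=3dw^d\Big\lceil\frac{3w^d\ln p}{\eta}\Big\rceil .$$

Each of $b$, $p$, $8^d$, $w^d$, $r$ and $N/\beta$ is at most $\lambda^{O(1)}=s^{o(1)}$. Since $b\le2(3N)^{1/d}$, we also have

$$p^d\le 3\cdot8^dN\le N\lambda^{O(1)}.\tag{2}$$

### 5.1 LOCAL TESTS AGAINST LONG LISTS

Let $H=\{0,\dots,b-1\}\subseteq\mathbb F_p$. Identify the variables of $\Phi$ with distinct points of $H^d$. A *line* is an axis-parallel line of $\mathbb F_p^d$, parameterized by its free coordinate. There are $dp^{d-1}\le s^2$ lines. A *label* is a univariate polynomial over $\mathbb F_p$ of degree less than $b$.

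**Definition 2.** A *local solution* on a set $\mathcal L$ of lines is a function $f:\bigcup\mathcal L\to\mathbb F_p$ such that:

- its restriction $f|_\ell$ to each $\ell\in\mathcal L$ is a label;
- it takes values in $\{0,1\}$ on the variables of $\Phi$ in its domain;
- it satisfies every clause of $\Phi$ whose variables all lie in its domain.

**Proposition 3.** *Suppose that $\Psi$ is unsatisfiable. Declare at most $\beta$ lines bad, and give every other line a list of at most $s^2$ labels. Then some nonempty set $\mathcal L$ of at most $r$ lines, none of them bad, has no local solution whose labels all belong to the respective lists.*

### 5.2 FROM LISTS TO HITTING SETS

There are $p^b$ labels, too many to give each its own feature. We represent labels by small sets instead. The following is a standard form of list-recoverable encoding, constructed by conditional expectations.

**Proposition 4.** *Let $A,D,M$ be positive integers with $A\le2^D$. In deterministic time $\mathrm{poly}(A,D,2^M)$, one can construct nonempty sets $E(1),\dots,E(A)\subseteq[M]$, each of size at most $D$, with the following property. For every $Y\subseteq[M]$ with $|Y|\le M/2$, at most $M+1$ indices $j$ satisfy $E(j)\subseteq Y$.*

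Fix an integer $g$ with $1\le g\le s$. Set

$$D=\lceil b\log p\rceil,\qquad k=dp^{d-1}D,\qquad M=\lceil2gk/\beta\rceil .$$

Proposition 4 assigns a set $E(\pi)\subseteq[M]$ to every label $\pi$. Our ground set is $U=\{\text{lines}\}\times[M]$. The *encoding* of a local solution $f$ on $\mathcal L$ is

$$\bigcup_{\ell\in\mathcal L}\{\ell\}\times E(f|_\ell).$$

We define a family $\mathcal C$ of subsets of $U$. Consider each nonempty set $\mathcal L$ of at most $r$ lines and each $Y\subseteq\mathcal L\times[M]$. If $Y$ contains the encoding of no local solution on $\mathcal L$, put $(\mathcal L\times[M])\setminus Y$ in $\mathcal C$.

**Proposition 5.** *We have $k\le s\lambda^{O(1)}$ and $|U|\le gs\lambda^{O(1)}$. The family $\mathcal C$ is nonempty and can be constructed in time $2^{g\lambda^{O(1)}}$. If $\Psi$ is satisfiable, $\mathcal C$ has a hitting set of size at most $k$. Otherwise it has none of size at most $gk$.*

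### 5.3 FROM HITTING SETS TO ONE DECISION TREE

Using one auxiliary feature per member of $\mathcal C$ would make $n$ exponential. A short binary address would not work either, since an explanation could fix the whole address. We use an address that no small explanation can restrict.

**Proposition 6.** *Let $h,K\ge1$ be integers, and let $\mathcal C$ be a nonempty family of at most $2^h$ subsets of $U$. Put $n_0=|U|+2(K+h)$. In time $n_0^{O(h)}$, one can construct a tree $T$ on $n_0$ features, including those of $U$, such that the following hold for $x=\mathbf 1$.*

1. *$T(x)=1$, and the path of $x$ tests every feature.*
2. *Every hitting set $S\subseteq U$ of $\mathcal C$ is feasible.*
3. *If $S$ is feasible and $|S|\le K$, then $S\cap U$ is a hitting set of $\mathcal C$.*

### 5.4 THE LOWER BOUND

**Theorem 2.** *Assume ETH. The following statements hold for deterministic algorithms on a single decision tree, for both minPI and PminPI reasons, even if the ratio is required only for sufficiently large $n$.*

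1. *There is a constant $C$ such that no polynomial-time algorithm has ratio $\sqrt n\,/\,2^{C\sqrt{\log n\log\log n}}$.*
2. *For fixed $0<\varepsilon<1$ and $C'>0$, no polynomial-time algorithm has ratio $\mathrm{opt}^{1-\varepsilon}(\log n)^{C'}$.*
3. *For fixed $0<a<1/2$ and $\varepsilon>0$, no algorithm running in time $2^{n^{1-a-\varepsilon}}\mathrm{poly}(n,|T|)$ has ratio $n^a$.*
4. *For fixed $0<\tau<1$ and $\varepsilon>0$, no polynomial-time algorithm has ratio $n^{\min\{\tau,1-\tau\}-\varepsilon}$ on the trees with $n^\tau\le\log|T|\le2n^\tau$.*

*If ETH is replaced by the weaker assumption that, for some $\gamma>0$, 3-SAT has no $2^{O(s^\gamma)}$-time algorithm, then there is still an $a>0$ for which no polynomial-time algorithm has ratio $n^a$.*

**Discussion on the lower bound.** Parts 1, 2 and 4 match the exponents in Theorem 1 for $m=1$. Part 3 is matched by step 2 of Algorithm 1 with $O(n^{1-a})$ blocks. Since a tree can be repeated, the exponent $1/2$ is also optimal for forests with any number $m\le\sqrt n$ of trees.

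By Proposition 1, a tree instance is a hitting set instance with $n$ elements and at most $|T|$ sets. Equivalently, it is a set cover instance with $n$ available sets. Part 1 therefore raises the lower bound for the problem studied in [22] to $n^{1/2-o(1)}$ under ETH.

The hard trees are large compared with $n$, as Theorem 1 shows they must be. The result is thus compatible with the small ratios measured in [6] on learned trees.

## 6 CONCLUSION

For decision trees, and for forests with $O(\sqrt n)$ trees, the instance-dependent guarantee of [6] can be replaced by $O(\sqrt n)$. Under ETH, no polynomial-time algorithm improves the exponent, even for path explanations of one tree. The remaining gap is a factor $2^{O(\sqrt{\log n\log\log n})}$, and we do not know whether ratio $o(\sqrt n)$ is achievable. We make no claim that the dependence on $m$ in Theorem 1 is optimal.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

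No feature is tested twice on a path. Hence a leaf is reached by some $y$ with $y_S=x_S$ exactly when its path disagrees with $x$ on no feature of $S$. The set $S$ forces the tree exactly when this fails for every leaf whose label differs from $F(x)$. ∎

### A.2 PROOF OF PROPOSITION 2

In both parts, $x=\mathbf 1$.

*Part 1.* Write $n=2h+2$, and name the features $v,v',u_1,\dots,u_h,z_1,\dots,z_h$. The tree outputs 0 exactly when, for some $j$, the following conditions hold:

- $u_j$ is the only zero among $u_1,\dots,u_h$;
- exactly one of $v,v'$ is zero;
- $z_i=1$ for all $i>j$.

It reads the $u_i$ in order, stopping at a second zero. It then reads $v,v'$, followed by the required $z_i$. Its size is $O(h^2)$, and the path of $x$ contains $v$, $v'$ and all the $u_i$.

There are $2^{j+1}$ counterexamples with index $j$. Suppose that the algorithm has selected exactly $u_h,\dots,u_{j+1}$. Then $2^{j+2}-4$ counterexamples remain, and $u_j$ removes more than half of them. Each other $u_i$ removes fewer than $u_j$ does. Each of $v$, $v'$ and the $z_i$ removes at most half. So $u_j$ is selected next.

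The output is $\{u_1,\dots,u_h\}$, from which no feature can be deleted. The set $\{v,v'\}$ is feasible, so the ratio is at least $h/2$.

*Part 2.* Let $e_j$ be the instance whose only zero is at position $j$. Let $T$ output 0 exactly on $e_1,e_2$, and let $T'$ output 0 exactly on $e_3,\dots,e_n$. The forest consists of $T$, two copies of $T'$ and two constant-1 trees. Flipping any feature of $x$ changes a vote, so $V_x^{\rm path}=[n]$.

A set is feasible exactly when it contains $\{1,2\}$ or $\{3,\dots,n\}$. Thus $\mathrm{opt}=2$. While the current set is a proper subset of $\{3,\dots,n\}$, adding 1 or 2 decreases $\mu$ by one, and adding any other new feature decreases it by at least two. The output is therefore $\{3,\dots,n\}$.

Finally, $\max_v\mu(\{v\})=2n-3$ and $\mu(S^-)=4$. For $n\ge8$ we have $(n-2)/2>1+\ln((2n-3)/4)$. ∎

### A.3 PROOF OF THEOREM 1

We may assume that the empty set is not feasible. Steps 1 and 2 each produce at most $2^t\le4|F|$ candidates. Step 3 makes at most $m2^t$ calls to the greedy rule, and step 4 produces $|V|+1$ candidates. Feasibility is checked by Proposition 1. The running time is therefore polynomial. Feasibility is preserved under taking supersets, so step 5 returns an inclusion-minimal feasible set.

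Let $S^*$ be optimal. The union of the blocks meeting $S^*$ is a feasible candidate of size at most $\lceil|V|/t\rceil\,\mathrm{opt}$.

Now take $B=\min\{|V|,t\cdot\mathrm{opt}\}$ in step 4. In each group, let $I^*$ be the set of trees forced by $S^*$. Proposition 1 and Fact 1 give

$$|S_{I^*}|\le(1+\ln|F|)\,\mathrm{opt}\le t\cdot\mathrm{opt},$$

so $|S_{I^*}|\le B$. The subset chosen in that group thus has at least $|I^*|$ trees. The resulting union forces at least as many trees as $S^*$ and is feasible. Its size is at most

$$\lceil m/t\rceil\,t\cdot\mathrm{opt}\le(m+t-1)\,\mathrm{opt}.$$

If $\mathrm{opt}\le t/\log(|V|+1)$, step 1 finds an optimal set. Otherwise $m+t-1\le m+\mathrm{opt}\cdot\log(|V|+1)$. This proves the ratio $\rho$.

If $t\le\sqrt{|V|}$, then $m+t-1\le m+\sqrt{|V|}$. Otherwise $\lceil|V|/t\rceil\le1+\sqrt{|V|}$. Hence $\rho\le m+\sqrt{|V|}$. ∎

### A.4 PROOF OF PROPOSITION 3

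Call a local solution *listed* if none of its lines is bad and each of its labels belongs to the list of its line.

*Choosing a grid.* Independently for each $i\in[d]$, draw $w$ independent uniform elements of $\mathbb F_p$, and let $R_i$ be the set of values drawn. For $u\in H^d$, let $\mathcal L(u)$ consist of the lines

$$(\kappa_1,\dots,\kappa_{i-1},\,*\,,u_{i+1},\dots,u_d),\qquad i\in[d],\quad \kappa_j\in R_j\ \ (j<i),$$

where $*$ marks the free coordinate. Thus $|\mathcal L(u)|\le dw^d$. Call $u$ *spoiled* if $\mathcal L(u)$ contains a bad line. We claim that some choice of the $R_i$ has both of the following properties.

- **(a)** On every line of direction $i$ that is not bad, distinct labels of the list differ somewhere on $R_i$.
- **(b)** At most $\eta N/(2\Delta)$ points of $H^d$ are spoiled.

Two distinct labels agree at a uniform element with probability at most $(b-1)/p<1/2$. There are at most $s^2$ lines and at most $s^4$ pairs in each list. So (a) fails with probability at most $s^62^{-w}\le1/s$.

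For (b), take $u$ uniform in $H^d$. Fix $i$, and fix which of the $w$ draws supplies each $\kappa_j$. The resulting line is uniform over $p^{i-1}b^{d-i}\ge b^{d-1}$ lines. It is therefore bad with probability at most $\beta/b^{d-1}$. The expected number of spoiled points is at most

$$b^d\cdot dw^d\cdot\frac{\beta}{b^{d-1}}=\frac{\eta N}{4\Delta}.$$

By Markov's inequality, (b) fails with probability at most $1/2$. This proves the claim.

Fix such sets $R_i$, and put $\Gamma=R_1\times\dots\times R_d$. For every $u$, the lines of $\mathcal L(u)$ cover both $\Gamma$ and $u$.

*The grid determines each unspoiled value.* Let $u$ be unspoiled. Let $f,f'$ be listed local solutions on $\mathcal L(u)$ that agree on $\Gamma$. We show that $f(u)=f'(u)$. Put

$$\Gamma_i=R_1\times\dots\times R_i\times\{u_{i+1}\}\times\dots\times\{u_d\},$$

so that $\Gamma_d=\Gamma$ and $\Gamma_0=\{u\}$.

Suppose that $f$ and $f'$ agree on $\Gamma_i$, with $i\ge1$. On each line of direction $i$ in $\mathcal L(u)$, their labels then agree on $R_i$. By (a), these labels are equal. These lines cover $\Gamma_{i-1}$, so $f$ and $f'$ agree on $\Gamma_{i-1}$. Downward induction gives $f(u)=f'(u)$.

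For each function $\alpha:\Gamma\to\mathbb F_p$, we can now define a Boolean assignment $\sigma_\alpha$ to the variables of $\Phi$. If $u$ is unspoiled and some listed local solution $f$ on $\mathcal L(u)$ extends $\alpha$, put $\sigma_\alpha(u)=f(u)$. Otherwise put $\sigma_\alpha(u)=0$. There are at most $p^{w^d}$ such assignments.

*A few clauses reject all these assignments.* Call a clause *clean* if none of its variables is spoiled. By (b), at most $\eta N/2$ clauses are not clean. By Fact 2, each $\sigma_\alpha$ therefore violates at least $\eta N/2$ clean clauses.

By averaging, for any nonempty collection of these assignments, some clean clause is violated by at least an $\eta/2$ fraction of the collection. Select such a clause, discard the assignments that violate it, and repeat. After $j$ steps, at most $p^{w^d}e^{-\eta j/2}$ assignments remain. We obtain a nonempty set $Q$ of at most $\lceil3w^d\ln p/\eta\rceil$ clean clauses such that every $\sigma_\alpha$ violates a member of $Q$.

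Let $\mathcal L$ be the union of the sets $\mathcal L(u)$ over all variables $u$ occurring in $Q$. It has at most $r$ lines, and none is bad.

Suppose that $f$ is a listed local solution on $\mathcal L$, and put $\alpha=f|_\Gamma$. For each variable $u$ of $Q$, the restriction of $f$ to the lines of $\mathcal L(u)$ is a listed local solution extending $\alpha$. Hence $f(u)=\sigma_\alpha(u)$. It follows that $f$ violates a clause of $Q$ whose variables all lie in its domain. This contradicts Definition 2. ∎

### A.5 PROOF OF PROPOSITION 4

Choose the sets one at a time. Let $Z_Y$ count the indices $j$ treated so far with $E(j)\subseteq Y$, and consider the potential

$$W=\sum_{Y\subseteq[M],\ |Y|\le M/2}2^{Z_Y}.$$

Initially $W\le2^M$. A set formed by $D$ independent uniform draws from $[M]$ lies in a given $Y$ of this sum with probability at most $2^{-D}$. So some nonempty set of size at most $D$ multiplies $W$ by at most $1+2^{-D}$. We find one by examining all subsets of $[M]$.

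After $A\le2^D$ steps, $W\le e\,2^M<2^{M+2}$. Thus $Z_Y\le M+1$ for every $Y$ in the sum. ∎

### A.6 PROOF OF PROPOSITION 5

*Size.* By (2), $k\le N\lambda^{O(1)}\le s\lambda^{O(1)}$. Hence $k/\beta\le\lambda^{O(1)}$, which gives $M\le g\lambda^{O(1)}$ and $|U|\le gs\lambda^{O(1)}$. Since $g\le s$, we also have $M+1\le s^2$ for large $s$.

The number of pairs $(\mathcal L,Y)$ is at most $(s^2+1)^r2^{rM}\le2^{g\lambda^{O(1)}}$. Each pair is tested by enumerating at most $p^{br}\le2^{\lambda^{O(1)}}$ choices of labels. The construction in Proposition 4 fits within the same time bound. Encodings are nonempty, so taking $Y=\emptyset$ shows that $\mathcal C$ is nonempty.

*Satisfiable case.* Extend a satisfying assignment of $\Phi$ by zeros to $H^d$. Interpolate it by a polynomial $P$ over $\mathbb F_p$ of degree less than $b$ in each variable. Put

$$S=\bigcup_{\ell}\{\ell\}\times E(P|_\ell),$$

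where $\ell$ ranges over all lines. Then $|S|\le k$.

Consider a member $(\mathcal L\times[M])\setminus Y$ of $\mathcal C$. The restriction of $P$ is a local solution on $\mathcal L$, with encoding $S\cap(\mathcal L\times[M])$. This encoding is not contained in $Y$. So $S$ meets the member.

*Unsatisfiable case.* Let $S\subseteq U$ have size at most $gk$, and write $S_\ell=\{j:(\ell,j)\in S\}$. Declare $\ell$ bad if $|S_\ell|>M/2$. There are at most $2gk/M\le\beta$ bad lines. Give each other line the list $\{\pi:E(\pi)\subseteq S_\ell\}$. By Proposition 4, this list has at most $M+1\le s^2$ labels.

Take $\mathcal L$ from Proposition 3, and put $Y=S\cap(\mathcal L\times[M])$. A local solution on $\mathcal L$ with encoding inside $Y$ would have all its labels in the lists. Hence no such solution exists. The set $(\mathcal L\times[M])\setminus Y$ therefore belongs to $\mathcal C$, and it is disjoint from $S$. ∎

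### A.7 PROOF OF PROPOSITION 6

List the members of $\mathcal C$ as $C_j$ for $j\in\{0,1\}^h$, with repetitions if necessary. Introduce selector features $z_1,\dots,z_{2(K+h)}$. The tree reads them in order until it has seen $h$ zeros.

- If it sees $h$ zeros, the parities of their positions form an index $j\in\{0,1\}^h$. The tree then reads the features of $C_j$ in order. It outputs 1 at the first feature equal to 1, and outputs 0 if there is none.
- If it sees fewer than $h$ zeros, it outputs 1. On the branch where all selectors equal 1, it first reads $U$ along a *final chain*, which continues on value 1 and has all its leaves labeled 1.

No feature is tested twice on a path. A node that tests a selector is determined by that selector and the positions of fewer than $h$ earlier zeros. Each exit from the selector part is followed by at most $2|U|+1$ nodes. The size and construction time are thus $n_0^{O(h)}$. Property 1 holds by construction.

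The tree outputs 0 only if all features of some $C_j$ are zero. This proves property 2.

For property 3, suppose that $|S|\le K$ and $S\cap C_j=\emptyset$. At least $h$ of the $K+h$ pairs $\{z_{2i-1},z_{2i}\}$ are disjoint from $S$. In each of the first $h$ such pairs, set one selector to zero, choosing the parities to spell $j$. Set the features of $C_j$ to zero and all remaining features to one. This instance agrees with $\mathbf 1$ on $S$ and is classified 0. So $S$ is not feasible. ∎

### A.8 PROOF OF THEOREM 2

Apply Proposition 6 to the family of Proposition 5, with $K=gk$ and $h=1+\lceil\log|\mathcal C|\rceil\le g\lambda^{O(1)}$. For a suitable constant $c\ge1$, put $\Lambda=\lambda^c$. For every integer $1\le g\le s$, we obtain in time $2^{g\Lambda}$ a tree on at most $gs\Lambda$ features and an integer $k\le s\Lambda$ such that

$$\Psi\text{ satisfiable}\ \Rightarrow\ \mathrm{opt}\le k,\qquad\qquad\Psi\text{ unsatisfiable}\ \Rightarrow\ \mathrm{opt}>gk.$$

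We can raise the number of features to any $n\ge gs\Lambda$ by appending padding features to the final chain. This adds $O(n)$ nodes and leaves $\mathrm{opt}$ unchanged. The path of $\mathbf 1$ tests every feature, so the minPI and PminPI problems coincide.

Suppose that an algorithm has ratio at most $g$ on the trees arising from satisfiable formulas. Then it returns a feasible set of size at most $gk$ exactly when $\Psi$ is satisfiable. It remains to choose $g$ and $n$.

*Part 1.* Take $g=\lfloor s/\Lambda^2\rfloor$, $n=s^2$ and $C=2c$. For large $s$, the stated ratio is at most $s/\Lambda^{2\sqrt2}\le g$. The construction and a polynomial-time algorithm together take time $2^{O(s/\Lambda)}=2^{o(s)}$. This contradicts ETH.

*Part 2.* Use the same parameters. In the satisfiable case, the stated ratio is at most

$$(s\Lambda)^{1-\varepsilon}(2\log s)^{C'}=s^{1-\varepsilon+o(1)}\le g.$$

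The same contradiction follows.

*Part 3.* Decreasing $\varepsilon$ strengthens the statement, so assume $\varepsilon<1-2a$. Take

$$n=\big\lceil s^{1/(1-a-\varepsilon/2)}\big\rceil,\qquad g=\lceil n^a\rceil.\tag{3}$$

Then $s=\Theta(n^{1-a-\varepsilon/2})$. For large $s$ we have $g\le s$ and $gs\Lambda=n^{1-\varepsilon/2+o(1)}\le n$. Moreover, $g\Lambda=n^{a+o(1)}$ and $a<1-a-\varepsilon$. The total running time is $2^{O(n^{1-a-\varepsilon})}=2^{o(s)}$, contrary to ETH.

*Part 4.* We may assume $\varepsilon<\min\{\tau,1-\tau\}$. Put $a=\min\{\tau,1-\tau\}-\varepsilon$. Then $\varepsilon<1-2a$, and we can use the parameters (3). The tree has $\log|T|\le n^{a+o(1)}=o(n^\tau)$, and it has $n-o(n)$ padding features.

Replace the first leaf of the final chain by a complete tree of depth $\lceil n^\tau\rceil$ on padding features, with all leaves labeled 1. No padding feature has been tested above that leaf. The classifier and the path of $\mathbf 1$ are unchanged, and now $n^\tau\le\log|T|\le2n^\tau$.

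The total running time is $2^{O(n^\tau)}$. Since

$$1-a-\varepsilon/2=\max\{\tau,1-\tau\}+\varepsilon/2>\tau,$$

this is $2^{o(s)}$, contrary to ETH.

*The weaker assumption.* We may assume $\gamma<1$. Take $g=\lceil s^{\gamma/2}\rceil$, $n=s^2$ and $a=\gamma/4$. Then $gs\Lambda\le n$ and $n^a\le g$. A polynomial-time algorithm with ratio $n^a$ would decide 3-SAT in time $2^{s^{\gamma/2+o(1)}}\le2^{O(s^\gamma)}$, a contradiction. ∎
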